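# Residual Moments of a Noisy Deterministic Time Series: a Phase Transition at Lipschitz Constant Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded scalar signal obeys a recursion $x_t=f(x_{t-1},\dots,x_{t-m})$, where $f$ is unknown and has Lipschitz constant $b$ in the maximum norm. We observe $N$ terms, corrupted by independent and identically distributed zero-mean errors. Their distribution is unknown, subject to a bound on the moment of order $2q$. For every $m\ge1$ and $q\ge2$, we prove that the minimax error for the $q$th noise moment is $\exp(-\Theta(\sqrt{\log N}))$ when $1<b<2$, and $(\log N)^{-\Theta(1)}$ when $b>2$. The faster rate is attained without tuning parameters. It extends to the noise covariance, and to all bounded signals satisfying a covering condition with finite dimension and entropy below $\log 2$. Under that condition alone, the noise moments cease to be identifiable at entropy $\log 2$.

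**Keywords:** residual moments, chaotic time series, measurement error, entropy, minimax rates

## 1. Introduction

A series recorded from a nonlinear system can be irregular because of the dynamics or because of the instrument. We ask how well the second source can be measured when neither is known. The model is

$$Y_t=x_t+R_t,\qquad x_t=f(x_{t-1},\dots,x_{t-m}),\tag{1.1}$$

where only $Y_1,\dots,Y_N$ are observed. The targets are the noise moments $\mu_q=\mathcal E(R^q)$.

Evans & Jones (2008) used products of nearest neighbour differences to estimate the residual moments and covariance of a Lipschitz regression without fitting it. Their explanatory vectors are independent and have a density. They point out that their residual combines measurement error with any deterministic variation that the explanatory vector fails to capture. In (1.1) the lag vectors are dependent, may lie on a fractal, and are themselves seen through noise. Difference-based methods then measure the error of prediction from noisy lags, which can be far larger than the measurement error (Jones *et al.* 2007).

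We show that the moments of the measurement error can nevertheless be recovered, for any Lipschitz constant and any noise level. No ergodicity or hyperbolicity is needed. The attainable accuracy changes abruptly when the Lipschitz constant passes 2. Beyond that value the dynamics can produce one hidden bit per observation, which is enough to imitate an independent two-valued error.

When the explanatory vectors are observed exactly, the optimal rates for the residual variance are powers of $N$ (Shen *et al.* 2020; Aronow & Lopatto 2026). For (1.1), noise levels are commonly estimated from correlation integrals, using formulae derived for Gaussian noise (Schreiber 1993; Urbanowicz & Hołyst 2003). Lalley (1999) and Lalley & Nobel (2006) proved that small bounded noise can be removed from orbits of hyperbolic or expansive maps, while noise with large support often cannot. The latter paper asks whether estimation remains possible when denoising is not. McGoff *et al.* (2015) survey the area.

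The closest work on unknown noise is that of Gassiat *et al.* (2022). They prove that the distribution of a light-tailed signal with suitably dependent components is identifiable, and study logarithmic rates for its density. We are not aware of published minimax bounds for noise moments in (1.1) with an unknown noise distribution.

### (a) Notation and Conditions

The signal is a sequence $x\in[-1,1]^N$. A *cube of radius* $\varepsilon$ is a closed ball in the maximum norm $\|\cdot\|_\infty$.

**Definition 1.** The covering number $n_x(\varepsilon,L)$ is the least number of cubes of radius $\varepsilon$ that cover the windows $(x_{i+1},\dots,x_{i+L})$, $0\le i\le N-L$.

We assume C.3 below, together with one of C.1 and C.2.

- **C.1** For $m<t\le N$ we have $x_t=f(x_{t-1},\dots,x_{t-m})$, where $|f(u)-f(u')|\le b\|u-u'\|_\infty$ on $[-1,1]^m$. Here $m\ge1$ is an integer and $b>1$.
- **C.2** For all $0<\varepsilon\le1$ and $L\le N$ we have $n_x(\varepsilon,L)\le A\varepsilon^{-m}e^{hL}$. Here $m>0$, $h>0$ and $A\ge1$.
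- **C.3** The errors $R_t$ are independent and identically distributed, with $\mathcal E(R)=0$ and $\mathcal E(R^{2q})\le M$. Here $q\ge2$ is an integer and $M>0$.

In C.2 we call $m$ the dimension and $h$ the entropy. This condition allows a hidden state. Suppose that a map with Lipschitz constant $b>1$ acts on a metric space whose covering numbers are $\mathcal O(\varepsilon^{-m})$, such as a fractal attractor. Covering the initial states at scale $\varepsilon b^{-L}$ shows that a Lipschitz observable of any orbit satisfies C.2 with $h=m\log b$.

We write $\ell=\log N$. Constants $c,C>0$ and implied constants depend only on the parameters in these conditions, and $N$ is taken sufficiently large in terms of those parameters.

### (b) Optimal estimators

The minimax error is

$$\rho_N=\inf_{\Gamma}\ \sup\ \mathcal E|\Gamma(Y_1,\dots,Y_N)-\mu_q|,\tag{1.2}$$

where the supremum is over all signals and noise distributions satisfying the conditions. For $h<\log2$ put

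$$\theta=\log\frac1{e^h-1}>0,\qquad \lambda_N=\sqrt{\frac{\theta\log N}{m}}.\tag{1.3}$$

We shall prove the following bounds.

| Signal | Lower bound on $\rho_N$ | Upper bound on $\rho_N$ |
|---|---|---|
| C.1, $1<b<2$ | $e^{-C\sqrt{\log N}}$ | $e^{-c\sqrt{\log N}}$ |
| C.1, $b>2$ | $(\log N)^{-C}$ | $C\log\log N/\log N$ |
| C.2, $h<\log2$ | $e^{-(\sqrt2+o(1))\lambda_N}$, if $q\ne3$ | $e^{-(1+o(1))\lambda_N}$ |
| C.2, $h\ge\log2$ | $c$ | $C$ |

## 2. Products over Windows

The estimators of Evans & Jones rest on the fact that noise disappears in expectation from a product over distinct observations. If each observation occurs at most twice, the expectation involves the noise only through $\mu_2$. The Gram matrix of products over distinct times can therefore be corrected for noise using one number.

We shall show that even a slight overcorrection creates a negative eigenvalue, once there are more products than distinguishable windows. A window of length $L$ supplies at most $2^L$ products, which explains the threshold $\log2$.

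Locating a variance by the loss of positivity of a corrected moment matrix is due to Lindsay (1989), for Gaussian mixtures. See also Wu & Yang (2020) and, for algebraic hypersurfaces, Usevich & Markovsky (2016).

Call $(L,k)$ *admissible* if $1\le k\le L\le\ell^{2/3}$, and put

$$D=D(L,k)=\sum_{j\le k}\binom Lj,\qquad r_k=\big(N^{-1/2}e^{2\ell^{3/4}}\big)^{1/k}.\tag{2.1}$$

For admissible pairs, $r_k\le\exp(-\ell^{1/3}/3)$, which is smaller than any fixed power of $1/\ell$.

Given trial moments $u_0=1$, $u_1=0$, $u_2,\dots,u_q$, define the Appell polynomials $P_j$ recursively by

$$y^j=\sum_{i=0}^j\binom ji u_iP_{j-i}(y).\tag{2.2}$$

Thus $P_0=1$, $P_1=y$ and $P_2=y^2-u_2$.

We define the estimators $\Gamma^{(2)},\Gamma^{(3)},\dots$ in turn. At stage $q$, set $u_j=\Gamma^{(j)}$ for $2\le j<q$ and leave $u=u_q$ free. Let $\gamma_2=1$, and $\gamma_q=\ell^{-2}$ for $q\ge3$. For $e=0,1,2$ put

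$$g_e=P_e\quad(q=2),\qquad g_e=P_e+\gamma_qP_{e+q-2}\quad(q\ge3).$$

Form the $D\times D$ matrix, indexed by subsets $S,S'\subset\{1,\dots,L\}$ with at most $k$ elements,

$$\widehat G(u)_{S,S'}=\frac1{N-L+1}\sum_{i=0}^{N-L}\prod_{t=1}^Lg_{e_t}(Y_{i+t}),\qquad e_t=1_S(t)+1_{S'}(t).\tag{2.3}$$

Let $\Gamma^{(q)}_{L,k}$ be the infimum of those $u\in[-\ell,\ell]$ for which $\widehat G(u)$ has a negative eigenvalue, or $\ell$ if there are none. Our estimator is

$$\Gamma^{(q)}=\min_{(L,k)\ \mathrm{admissible}}\Big(\Gamma^{(q)}_{L,k}+2r_k/\gamma_q\Big).\tag{2.4}$$

It uses none of $m,b,h,A,M$, and it satisfies $|\Gamma^{(q)}|\le\ell+1$.

### (a) Covariance

For vector observations $Y_t\in\mathbb R^n$, apply $\Gamma^{(2)}$ to the two series $(Y_{t\alpha}\pm Y_{t\beta})/2$. Subtracting the second result from the first gives an estimate $\Gamma^{\rm cov}(\alpha,\beta)$ of $\mathcal E(R_\alpha R_\beta)$.

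Suppose that the signal lies in $[-1,1]^n$ and that its windows satisfy C.2 in the maximum norm. Suppose also that the noise vectors are independent and identically distributed, with each coordinate satisfying C.3 for $q=2$. Both scalar series then satisfy C.2 and C.3. Hence, when $h<\log 2$, Theorem 3.5 below applies to every entry of $\Gamma^{\rm cov}$.

## 3. Asymptotic Results

### (a) Less than one bit per observation

Let $V$ be the $D$-dimensional space of polynomials $Q(z)=\sum_{|S|\le k}c_Sz^S$ on $\mathbb R^L$, where $z^S=\prod_{t\in S}z_t$. Write $|Q|^2=\sum c_S^2$ and $\partial_B=\prod_{t\in B}\partial/\partial z_t$.

The first lemma is a metric version of the dimension count used to bound the support of a distribution with limited independence (Alon *et al.* 1986).

**Lemma 3.1.** *Let $\nu$ be a nonzero finite positive measure supported on fewer than $D$ cubes of radius $\varepsilon$. If $\|\partial_tQ\|\le K\|Q\|$ in $L^2(\nu)$ for every $t$ and every $Q\in V$, then $\varepsilon KL>1/3$.*

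*Proof.* Normalise $\nu$ to have mass one. Partition its support into fewer than $D$ cells, each inside one cube. Some nonzero $Q\in V$ integrates to zero over every cell. One of its derivatives $\partial_BQ$ is a nonzero constant, so the hypothesis gives $\|Q\|>0$.

Draw $Z$ from $\nu$, and let $Z'$ be a conditionally independent copy given the cell of $Z$. Then $\mathcal E(Q(Z')-Q(Z))^2=2\|Q\|^2$. On the other hand,

$$Q(Z')-Q(Z)=\sum_{B\ne\emptyset}(Z'-Z)^B\,\partial_BQ(Z).$$

Minkowski's inequality gives $\sqrt2\le(1+2\varepsilon K)^L-1\le e^{2\varepsilon KL}-1$. This fails if $\varepsilon KL\le1/3$. $\square$

Take finitely many points $y_i\in[-2,2]^L$, weights $W_i\in[1/2,2]$ and vectors $s_i\in\mathbb R^L$. Define a quadratic form on $V$ by

$$F_s(Q)=\operatorname*{ave}_i\ W_i\sum_Bs_i^B\,\big(\partial_BQ(y_i)\big)^2.\tag{3.1}$$

If all $s_{it}\ge0$, the inner sum is the mean of $Q^2$ at the point $(y_{it}\pm\sqrt{s_{it}})_{t\le L}$, with independent fair signs. For arbitrary $s$ and any scalar $v$, the identity $\partial_t^2Q=0$ gives

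$$\sum_Bv^{|B|}F_s(\partial_BQ)=F_{s+v}(Q),\tag{3.2}$$

where $v$ is added to every $s_{it}$.

The coefficients of $Q$ are obtained from the numbers $\partial_BQ(y_i)$ by a tensor product of $L$ matrices $\left(\begin{smallmatrix}1&-y_{it}\\0&1\end{smallmatrix}\right)$, each of norm at most 3. Hence for $0<r\le1$,

$$F_s(Q)\ge\tfrac12\,9^{-L}r^k|Q|^2\qquad\text{if all }s_{it}\ge r.\tag{3.3}$$

**Lemma 3.2.** *Let $0<v\le1/2$ and $0<\beta\le1/(200L^2)$. Suppose that the $y_i$ lie in fewer than $D$ cubes of radius $\sqrt{\beta v}$, and that $|s_{it}+v|\le\beta v$ for all $i,t$. Then some $Q\in V$ satisfies*

$$F_s(Q)<-36^{-L}(\beta v)^k|Q|^2.$$

*Proof.* Put $\lambda=36^{-L}(\beta v)^k$, and suppose instead that $F_s+\lambda|\cdot|^2\ge0$ on $V$. Let $v'=(1+2\beta)v\le1$ and

$$H(Q)=\sum_B(v')^{|B|}\big(F_s(\partial_BQ)+\lambda|\partial_BQ|^2\big).$$

All terms are nonnegative, and those with $t\in B$ sum to $v'H(\partial_tQ)$. Thus $vH(\partial_tQ)\le H(Q)$.

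The entries of $s+v'$ lie in $[\beta v,3\beta v]$. By (3.2) and (3.3),

$$F_{s+v'}(Q)\le H(Q)\le F_{s+v'}(Q)+\lambda2^L|Q|^2\le2F_{s+v'}(Q).$$

Consequently $F_{s+v'}(\partial_tQ)\le(2/v)F_{s+v'}(Q)$.

By the interpretation following (3.1), $F_{s+v'}(Q)=\int Q^2\,d\nu$ for a positive measure $\nu$ supported on fewer than $D$ cubes of radius $3\sqrt{\beta v}$. Lemma 3.1 gives $3L\sqrt{2\beta}>1/3$, contradicting the bound on $\beta$. $\square$

**Lemma 3.3.** *Subject to C.3, the following event $\Omega$ has probability at least $1-e^{-\ell^{3/4}}$. For every $L\le\ell^{2/3}$ and $\alpha\in\{0,\dots,q\}^L$, the average over $i$ of $\prod_tY_{i+t}^{\alpha_t}$ is within $\tau=N^{-1/2}e^{\ell^{3/4}}$ of its expectation.*

*Proof.* Each product has second moment at most $C^L$, and products over disjoint windows are independent. Each average therefore has variance at most $4LC^L/N$. Chebyshev's inequality and a union bound give a failure probability of at most $\exp(\mathcal O(\ell^{2/3})-2\ell^{3/4})$. $\square$

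**Theorem 3.4.** *Subject to C.3, let $x\in[-1,1]^N$ be arbitrary. On $\Omega$ we have $\Gamma^{(2)}\ge\mu_2$. If an admissible pair $(L_*,k_*)$ satisfies*

$$n_x\big(\sqrt{r_{k_*}},L_*\big)<D(L_*,k_*),\tag{3.4}$$

*then on $\Omega$ we also have $|\Gamma^{(q)}-\mu_q|\le\ell^{5q}r_{k_*}$.*

*Proof.* Write $r_*=r_{k_*}$ and argue by induction on $q$. Let $\eta=\max_{j<q}|u_j-\mu_j|$. Then $\eta=0$ for $q=2$, and otherwise $\eta\le\ell^{5(q-1)}r_*\le\ell^{-2}$.

In taking expectations we treat the $u_j$ as constants. Let $G(u)$ be the expectation of (2.3). Each $g_e$ has degree at most $q$ and coefficients of size $\ell^{\mathcal O(1)}$. Hence on $\Omega$, simultaneously for all trial moments bounded by $\ell+1$,

$$\|\widehat G(u)-G(u)\|_{\rm op}\le\ell^{\mathcal O(L)}\tau<36^{-L}r_k^k.\tag{3.5}$$

The last step holds because $r_k^k=\tau e^{\ell^{3/4}}$ and $L\le\ell^{2/3}$. In particular, (3.5) applies to the estimated lower moments.

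We next identify $G(u)$. For $|z|\le1$ let $d_j=\mathcal EP_j(z+R)-z^j$. By (2.2), $d_0=d_1=0$ and

$$d_j=\sum_{i=2}^j\binom ji\big((\mu_i-u_i)z^{j-i}-u_id_{j-i}\big).$$

Thus $d_j=\mathcal O(\eta)$ for $j<q$, and $d_q=\mu_q-u+\mathcal O(\eta)$ uniformly in $u$. It follows that

$$\mathcal Eg_e(z+R)=w_0(z)z^e+\gamma_q(\mu_q-u)1_{\{e=2\}}+\mathcal O(\eta),$$

where $w_0=1$ for $q=2$ and $w_0(z)=1+\gamma_qz^{q-2}$ otherwise. Write these three expectations as $w$, $wy$ and $w(y^2+s)$. Then

$$w=1+\mathcal O(\ell^{-2}),\qquad y=z+\mathcal O(\eta),\qquad s=\gamma_q(\mu_q-u)/w+\mathcal O(\eta).\tag{3.6}$$

Evaluate these at $z=x_{i+t}$ to obtain $w_{it},y_{it},s_{it}$, and put $W_i=\prod_tw_{it}\in[1/2,2]$. The $(S,S')$ entry of the form (3.1) is

$$\operatorname*{ave}_i\ W_i\prod_{t\in S\triangle S'}y_{it}\prod_{t\in S\cap S'}(y_{it}^2+s_{it})=G(u)_{S,S'}.$$

So $G(u)$ is the matrix of $F_s$.

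Consider any admissible pair. If $\gamma_q(\mu_q-u)\ge2r_k+\ell\eta$, then all $s_{it}\ge r_k$ by (3.6). By (3.3) and (3.5), $\widehat G(u)$ is positive definite. Therefore $\Gamma^{(q)}_{L,k}\ge\mu_q-(2r_k+\ell\eta)/\gamma_q$, and

$$\Gamma^{(q)}\ge\mu_q-\ell^3\eta.$$

For $q=2$ this does not use (3.4), which proves the first assertion.

Now take the pair $(L_*,k_*)$, and set

$$v=\ell^2(r_*+\eta),\qquad\beta=\ell^{-3/2},\qquad u=\mu_q+v/\gamma_q\in[-\ell,\ell].$$

By (3.6), $s_{it}=-v(1+\mathcal O(\ell^{-2}))$. By (3.4), the $y_i$ lie in fewer than $D$ cubes of radius $\sqrt{r_*}+\mathcal O(\eta)\le\sqrt{\beta v}$. Since $\beta v\ge r_*$, Lemma 3.2 and (3.5) show that $\widehat G(u)$ has a negative eigenvalue. Hence

$$\Gamma^{(q)}\le\mu_q+\ell^4(r_*+\eta)+2\ell^2r_*\le\mu_q+\ell^{5q}r_*.\qquad\square$$

**Theorem 3.5.** *Subject to C.2 and C.3 with $h<\log2$,*

$$\sup\mathcal E|\Gamma^{(q)}-\mu_q|\le e^{-(1+o(1))\lambda_N}.$$

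*Proof.* Fix $\kappa>1$, and take $k=\lceil\kappa\sqrt{m\ell/(4\theta)}\rceil$ and $L=\lceil k/(1-e^{-h})\rceil$. This pair is admissible, and $\log(1/r_k)=(\kappa^{-1}+o(1))\lambda_N$. Stirling's formula gives

$$\log D\ge\log\binom Lk=hL+\theta k-\mathcal O(\log k)=hL+(\kappa+o(1))\,m\lambda_N/2.$$

Condition C.2 gives

$$\log n_x(\sqrt{r_k},L)\le hL+(\kappa^{-1}+o(1))\,m\lambda_N/2.$$

Thus (3.4) holds for large $N$. The expected error is at most $\ell^{5q}r_k+2\ell e^{-\ell^{3/4}}$. The estimator does not depend on $\kappa$, so we may let $\kappa\downarrow1$. $\square$

To apply this result under C.1, we track the signal using slightly less than one bit per step. The method is familiar from control over a limited channel (Tatikonda & Mitter 2004).

**Lemma 3.6.** *Suppose C.1 holds with $b<2$, and choose an integer $j$ with $b(b/2)^j\le1$. Then C.2 holds with the same $m$, with $A=2^{m+1}$, and with*

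$$h=\frac{mj}{mj+1}\log2<\log 2.$$

*Proof.* Specify the first $m$ terms of a window to within $\varepsilon$, using at most $(2/\varepsilon)^m$ choices. Predict each later term by applying $f$ to the previous $m$ approximations, clipped to $[-1,1]$. If their errors are at most $\varepsilon'$, the prediction error is at most $b\varepsilon'$. One bit, giving its sign, reduces this bound to $b\varepsilon'/2$.

Spend one bit on each term for $j$ rounds of $m$ terms. In round $i$ the errors are at most $(b/2)^i\varepsilon$. The next term needs no bit, because its prediction error is at most $b(b/2)^j\varepsilon\le\varepsilon$. Repeating this cycle describes the window to within $\varepsilon$, using at most $1+Lmj/(mj+1)$ bits. $\square$

### (b) Arbitrary Lipschitz constants

For larger $b$ we use a different estimator. The proof uses cross-multiplication of transforms and polynomial extrapolation, as in Gassiat *et al.* (2022). We then tilt the lag vector exponentially until it is nearly constant. By the Lipschitz condition, almost all remaining variation in the response is noise.

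**Theorem 3.7.** *Subject to C.1 and C.3, for every $b$ we have $\rho_N\le C\log\log N/\log N$.*

*Proof.* Let $X$ have the empirical distribution of the lag vectors $(x_{t-1},\dots,x_{t-m})$, $m<t\le N$, and be independent of $R$. For $0\le j\le q$ define

$$\Phi_j(z)=\mathcal E\big((f(X)+R)^je^{z\cdot X}\big),\qquad\widehat\Psi_j(\omega)=\operatorname*{ave}_{m<t\le N}Y_t^j\exp\Big(\mathrm i\sum_{a=1}^m\omega_aY_{t-a}\Big).$$

The expectation of $\widehat\Psi_j(\omega)$ is $\Psi_j(\omega)=\phi(\omega)\Phi_j(\mathrm i\omega)$, where $\phi(\omega)=\prod_a\mathcal Ee^{\mathrm i\omega_aR}$. By C.3 there is a constant $\omega_0\in(0,1]$ such that $|\phi|\ge1/2$ on $I=[0,\omega_0]^m$.

The summands of $\widehat\Psi_j$ are $m$-dependent, so its variance at each point is $\mathcal O(1/N)$. The Lipschitz constant of $\widehat\Psi_j-\Psi_j$ has bounded expectation. A net of mesh $N^{-1/(m+2)}$ therefore gives

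$$\mathcal E\sup_I|\widehat\Psi_j-\Psi_j|\le CN^{-1/(m+2)}.$$

Put $\tau'=N^{-1/(2m+4)}$. Call a model satisfying C.1 and C.3 *compatible* if its transforms are at uniform distance less than $\tau'$ from the $\widehat\Psi_j$ on $I$. Estimate $\mu_q$ by its supremum over compatible models, or by zero if there are none. This estimator is bounded, and the true model is compatible with probability $1-\mathcal O(\tau')$. It suffices to compare two compatible models, the second of which we mark with primes.

Let $H_j=\Phi_j\Phi_0'-\Phi_j'\Phi_0$. For $\omega\in I$,

$$\phi\phi'H_j(\mathrm i\omega)=\Psi_j\Psi_0'-\Psi_j'\Psi_0=\mathcal O(\tau').$$

Take $k=\lfloor\ell/((4m+8)\log\ell)\rfloor$ and $\Lambda=c_1k$, where $c_1$ is a small constant.

For $\lambda\in[0,\Lambda]^m$, the function $z\mapsto H_j(z\lambda/\Lambda)$ is the Laplace transform of a signed measure on $[-2m,2m]$ with total variation at most $C$. It is $\mathcal O(\tau')$ on the segment $\mathrm i[0,\omega_0]$. It differs from its Taylor polynomial of degree $k$ by at most

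$$Ce^{2m|z|}(2m|z|)^{k+1}/(k+1)!.$$

Interpolate that polynomial at the nodes $\mathrm i\omega_0p/k$, $0\le p\le k$. At $z=\Lambda$, the absolute values of the Lagrange basis polynomials sum to at most

$$\Big(\frac{2\Lambda k}{\omega_0}\Big)^k\sum_{p=0}^k\frac1{p!\,(k-p)!}\le(C\Lambda)^k.$$

Hence, for sufficiently small $c_1$,

$$|H_j(\lambda)|\le(C\Lambda)^k\tau'+(C\Lambda/k)^k+e^{2m\Lambda}(C\Lambda/k)^{k+1}\le3e^{-k}.\tag{3.7}$$

Here we used $k^k\le(\tau')^{-1/2}$. We may also assume $\Phi_0(\lambda)\Phi_0'(\lambda)\ge e^{-2m\Lambda}\ge e^{-k/2}$.

Tilt the law of $X$ by the density $e^{\lambda\cdot X}/\Phi_0(\lambda)$, and likewise for $X'$. By (3.7), the first $q$ moments of $f(X)+R$ and $f'(X')+R'$ now differ by $\mathcal O(e^{-k/2})$. These moments are bounded, so the same holds for the cumulants.

Cumulants add over independent summands. Since $|f(X)|\le1$, its cumulants of orders $2,\dots,q$ are bounded in absolute value by

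$$C\operatorname{var}_\lambda f(X)\le Cb^2\sum_a\operatorname{var}_\lambda X_a.$$

Finally, $\operatorname{var}_\lambda X_a=\partial\mathcal E_\lambda(X_a)/\partial\lambda_a$, whose average over $[0,\Lambda]^m$ is at most $2/\Lambda$. Some $\lambda$ therefore satisfies

$$\sum_a(\operatorname{var}_\lambda X_a+\operatorname{var}_\lambda X_a')\le4m/\Lambda.$$

The first $q$ cumulants of $R$ and $R'$ thus differ by $\mathcal O(1/\Lambda)$, and so do their moments. $\square$

### (c) Lower bounds

We use Le Cam's inequality in the following form. Suppose that $\mu_q$ is constant on each of two mixtures of permitted models, and that its two values differ by $\Delta$. If the laws of the data are within $1/2$ in total variation, then $\rho_N\ge\Delta/4$.

Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. It has mean zero, and all its higher moments are at least 2. Let $R^\circ=\sigma(Z+\zeta')$, where $Z$ is standard Gaussian and $\zeta'$ is an independent copy of $\zeta$. Fix $\sigma\in(0,1/2]$ small enough that $\mathcal E(R^\circ)^{2q}<M$. All moments of $R^\circ$ except the first are positive.

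Adding the same independent noise to two models cannot increase their total variation distance. We may therefore omit $\sigma\zeta'$ when bounding it.

**Lemma 3.8.** *Given $L,k\ge1$, put $D=D(L,k)$ and $K=(k+1)D$. There are a random integer $U\in[0,K)$ and a function $\xi(U)\in\{2,-1\}^L$ with the following property. The vector $(U,\xi(U))$ has the same moments of total degree at most $k$ as $(U,\zeta_1,\dots,\zeta_L)$, where the $\zeta_t$ are independent copies of $\zeta$, independent of $U$.*

*Proof.* On $\{2,-1\}^L$, the polynomials of degree at most $k$ form a space of dimension $D$. By Carathéodory's theorem, there are points $z_0,\dots,z_{D-1}$ and probabilities $p_0,\dots,p_{D-1}$ that reproduce the moments of $(\zeta_1,\dots,\zeta_L)$ up to degree $k$ (compare Koller & Megiddo 1994).

Let $U^*$ be the sum of $k+1$ independent variables uniform on $\{0,\dots,D-1\}$. Its generating function vanishes to order $k+1$ at every nontrivial $D$th root of unity. Fourier inversion gives

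$$\mathcal E\big((U^*)^j1_{\{U^*\equiv s\bmod D\}}\big)=\mathcal E(U^*)^j/D\qquad(0\le j\le k).$$

Thus the first $k$ conditional moments of $U^*$ do not depend on its residue. Draw $s$ with probability $p_s$, draw $U$ from the law of $U^*$ given the residue $s$, and put $\xi(U)=z_{U\bmod D}$. $\square$

**Theorem 3.9.** *Subject to C.1 and C.3, for every $b>1$ we have $\rho_N\ge e^{-C\sqrt{\log N}}$. If $b>2$, then $\rho_N\ge(\log N)^{-C}$.*

*Proof.* Fix $a\in(1,b)$, with $a>2$ if $b>2$. Fix $\beta\in(0,1/4)$ with $a(1+3\beta)/(1-3\beta)\le b$. Let $L=2^J$ be large, and suppose that

$$K=(k+1)D(L,k)\le\beta a^L,\qquad kL\ge3\ell.\tag{3.8}$$

We shall show that $\rho_N\ge e^{-CL}$.

*The signals.* Take independent copies $U_1,U_2,\dots$ of the variable in Lemma 3.8. On the $j$th block $(j-1)L<t\le jL$, let $\xi_t$ run through the coordinates of $\xi(U_j)$. Let $t_i$ be the $i$th binary digit of $t$, and put

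$$x_t^\circ=\sum_{i=0}^{J-1}\beta^{i+1}t_i+r\sum_{j:\,jL\ge t}\frac{U_j}K\,a^{t-jL},\qquad x_t=x_t^\circ+\delta\xi_t,\tag{3.9}$$

where $r=e^{-L}$ and $\delta=ra^{-2L}/3$. The first sum records the position within a block. The second expands each symbol $U_j$ until the end of its block, and then discards it. Both signals lie in $[-1,1]$.

*The Lipschitz condition.* We claim that $|x_{s+1}-x_{t+1}|\le b|x_s-x_t|$ for all $s,t$.

Suppose first that $s\not\equiv t\bmod L$. Let $i<J$ be the lowest binary position at which they differ. It is the same for $s+1$ and $t+1$. The higher digits contribute at most $2\beta^{i+2}$ to $|x_s-x_t|$. The other terms contribute at most $3r\le\beta^{J+1}$, because $\beta^J$ is a fixed power of $1/L$. Both distances therefore lie between $(1-3\beta)\beta^{i+1}$ and $(1+3\beta)\beta^{i+1}$, and the claim follows.

Suppose next that $s\equiv t\bmod L$. Let $d\ge0$ be least such that $L$ divides $t+d$ and $U_{(s+d)/L}\ne U_{(t+d)/L}$. If there is no such $d$, both distances vanish. Otherwise put

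$$E(s,t)=ra^{-d}\,|U_{(s+d)/L}-U_{(t+d)/L}|/K\ \ge\ ra^{-d}/K.$$

By (3.8), later symbols contribute at most $2ra^{-d-L}\le2\beta E(s,t)$. If $d\ge L$ then $\xi_s=\xi_t$. If $d<L$ then $\delta|\xi_s-\xi_t|\le ra^{-2L}\le\beta E(s,t)$. Hence

$$(1-3\beta)E(s,t)\le|x_s-x_t|\le(1+3\beta)E(s,t).$$

When $d\ge1$ we have $E(s+1,t+1)=aE(s,t)$. When $d=0$, either $x_{s+1}=x_{t+1}$, or $E(s+1,t+1)\le ra^{1-L}\le aE(s,t)$. This proves the claim.

The map $x_t\mapsto x_{t+1}$ is thus well defined on $\{x_1,\dots,x_{N-1}\}$, and it extends to a $b$-Lipschitz function on $[-1,1]$. Every realisation of $x$ satisfies C.1, for every $m$. Taking $\delta=0$ gives the same conclusion for $x^\circ$.

*Comparison of the models.* Compare the signal $x$ and noise $R^\circ$ with the signal $x^\circ$ and noise $R^\circ+\delta\zeta$, where $\zeta$ is independent of $R^\circ$. Both satisfy C.3. Their $q$th noise moments differ by at least $\delta^q$, since every term in the binomial expansion is nonnegative.

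Pass from the first model to the second by replacing $\xi(U_j)$ with independent copies of $\zeta$, one block at a time. At step $j$, condition on the symbols and copies of $\zeta$ belonging to the other blocks. Up to a common translation, the two laws are those of $\mathbf v+\sigma\mathbf Z$ and $\mathbf v'+\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian in $\mathbb R^N$.

Here $\mathbf v$ and $\mathbf v'$ are the images of the two vectors in Lemma 3.8 under the same linear map. Their moments agree up to degree $k$, and their Euclidean norms are at most

$$r(1-a^{-2})^{-1/2}+2\delta\sqrt L\le Cr.$$

Expand the Gaussian density to degree $k$ in its centre $\mathbf v$. The remainder has $L^1$ norm at most

$$\Big(\frac{|\mathbf v|}{\sigma}\Big)^{k+1}\frac{\mathcal E|\mathrm{He}_{k+1}(Z)|}{(k+1)!}\le\Big(\frac{|\mathbf v|}{\sigma}\Big)^{k+1},$$

since the Hermite polynomial $\mathrm{He}_{k+1}(Z)$ has second moment $(k+1)!$. The polynomial parts have equal expectations under the two laws. Each replacement therefore costs at most $(Cr)^{k+1}\le e^{-kL/2}$ in total variation.

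The total cost is at most $Ne^{-kL/2}\le N^{-1/2}$. Hence $\rho_N\ge\delta^q/4\ge e^{-CL}$.

*Choice of parameters.* For any $b>1$, take $k=\lfloor c_0L\rfloor$, where $c_0\in(0,1/2)$ satisfies

$$-c_0\log c_0-(1-c_0)\log(1-c_0)<\log a.$$

The entropy bound for binomial sums gives the first part of (3.8). The least power of two satisfying the second part is $L=\mathcal O(\sqrt\ell)$.

For $b>2$, take instead $k=\lceil\ell\rceil$, and let $L$ be the least power of two with $\beta(a/2)^L\ge k+1$. Since $D\le2^L$, condition (3.8) holds, now with $L=\mathcal O(\log\ell)$. $\square$

Under C.2 the constant in the exponent can be located to within a factor $\sqrt2$. The construction adapts the random time-varying convolutional codes of Costello (1974).

**Theorem 3.10.** *Assume C.2 and C.3. If $h\ge\log2$, then $\rho_N\ge c$. If $h<\log2$ and $q\ne3$, then $\rho_N\ge e^{-(\sqrt2+o(1))\lambda_N}$.*

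*Proof.* If $h\ge\log2$, every sequence with values in $\{2\sigma,-\sigma\}$ satisfies C.2. Independent copies of $\sigma\zeta$ can therefore be read either as pure signal or as pure noise. This gives the first assertion.

Now let $h<\log2$. For a large integer $d$, put

$$T=d^3,\qquad p=\frac{\lfloor Th/\log2\rfloor}T,\qquad\theta'=\log\frac1{2^p-1},\qquad k=\Big\lfloor\frac{d\log2-5\log d}{\theta'}\Big\rfloor.$$

Then $\theta'\to\theta$ as $d\to\infty$. Take independent fair bits $\omega_i$ and a $T$-periodic sequence $c_t\in\mathbb F_2^d$. Define

$$\xi_t=(-1)^{c_t\cdot(\omega_{\lfloor pt\rfloor+1},\dots,\omega_{\lfloor pt\rfloor+d})}.$$

Call a finite set $B$ of times a *relation* if $\prod_{t\in B}\xi_t$ is identically 1. For any other set this product has mean zero. Call a nonempty set *connected* if the bit intervals of consecutive elements overlap, in which case its gaps are less than $d/p$. Every relation is a disjoint union of connected relations.

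We first choose $c_t$ so that every connected relation has more than $k$ elements. Draw $c_1,\dots,c_T$ independently and uniformly. A connected set with at most $k$ elements has span $g<kd/p<T$, so its vectors $c_t$ are independent. The sum of its linear forms is then uniform on at least $d-1+pg$ coordinates. It is a relation with probability at most $2^{1-d-pg}$.

Sum over the first element modulo $T$ and over the gaps, using $\sum_{g\ge1}2^{-pg}=e^{\theta'}$. The probability that any such relation exists is at most

$$Tk\,2^{1-d}e^{\theta'k}\le2k/d^2<1.$$

Fix a sequence $c_t$ for which none exists.

Put $\delta=(T2^{d+1})^{-1/m}$ and $x_t=\delta\xi_t$. A window of length $L$ is determined by its starting time modulo $T$ and by at most $d+1+pL$ bits. There are thus at most $\delta^{-m}e^{hL}$ different windows. This proves C.2 for $\varepsilon<\delta$. For $\varepsilon\ge\delta$, a single cube suffices.

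Compare this signal and noise $R^\circ$ with the zero signal and noise $R^\circ\pm\delta$, with an independent fair sign. For $q\ne3$, the $q$th moments differ by at least

$$\binom q2\delta^2\,\mathcal E(R^\circ)^{q-2}\ge c\delta^2.$$

With $\sigma\zeta'$ omitted, the likelihood ratio of the first model to the second is

$$\mathcal E_\xi\prod_{t\le N}\big(1+\xi_t\tanh(\delta Y_t/\sigma^2)\big)=\sum_B\prod_{t\in B}\tanh(\delta Y_t/\sigma^2),$$

where $B$ runs over the relations in $\{1,\dots,N\}$. Under the second model, the hyperbolic tangents are independent, with mean zero and variance $\alpha\le C\delta^2$. Decomposing relations into connected ones gives

$$1+\chi^2=\sum_B\alpha^{|B|}\le\exp\Big(N\sum_{j>k}(\alpha d/p)^j\Big).$$

Fix $\kappa>1$ and take $d=\lceil\kappa\sqrt{m\theta\ell/2}/\log2\rceil$. Then $(\alpha d/p)^k\le N^{-\kappa^2+o(1)}$, so $\chi^2\to0$. Also $\delta^2=e^{-(\kappa\sqrt2+o(1))\lambda_N}$. Le Cam's inequality completes the proof on letting $\kappa\downarrow1$. $\square$

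Theorems 3.5, 3.7 and 3.9, with Lemma 3.6, give our main result.

**Corollary 3.11.** *Subject to C.1 and C.3, for every $m\ge1$ and $q\ge2$, as $N\to\infty$,*

$$\rho_N=\begin{cases}\exp\big(-\Theta(\sqrt{\log N})\big)&\text{if }1<b<2,\\[2pt](\log N)^{-\Theta(1)}&\text{if }b>2.\end{cases}\tag{3.10}$$

## 4. Practical Considerations

The matrices in (2.3) have $N^{o(1)}$ entries and can all be formed in $N^{1+o(1)}$ arithmetic operations. The minimum in (2.4) selects the window length automatically. The length used in the proof of Theorem 3.5 is of order $\sqrt{\log N}$, even when one lag determines the dynamics.

By Theorem 3.4, $\Gamma^{(2)}$ is an upper confidence bound for the noise variance for every bounded signal, with coverage tending to one. The entropy condition is needed only to make this bound tight.

The slow rate for $b>2$ does not come from heavy tails or lattice noise. Both noise distributions in Theorem 3.9 are finite Gaussian mixtures, and both signals are orbits of interval maps.

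These results are asymptotic and concern the worst case. The thresholds in §2 were chosen to simplify the proofs, and would need calibration at realistic sample sizes. We have not tested the estimators numerically.

## 5. Conclusion

Under a moment bound alone, the moments of independent, identically distributed measurement errors can be estimated from one bounded orbit of an unknown Lipschitz recursion. For $1<b<2$ the minimax error decreases faster than every power of $1/\log N$, though more slowly than every power of $1/N$. For $b>2$ it lies between two powers of $1/\log N$. With $b$ measured in the maximum norm, the threshold is the same for every number of lags and every moment.

We have not determined the rate at $b=2$, where only Theorem 3.7 and the first bound of Theorem 3.9 apply. The exact constants in the exponents of (3.10) also remain open, as does the factor $\sqrt2$ between Theorems 3.5 and 3.10.
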